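# Markovian couplings of MALA-within-Gibbs on sparse Gaussian distributions: a threshold at block size three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo samplers are often analyzed, and sometimes run, in coupled pairs. Tong, Morzfeld and Marzouk used a coupling to derive a dimension-independent rate for MALA-within-Gibbs under block-wise log-concavity, and suggested ordinary log-concavity as a preferable assumption. We study how far the assumption can be weakened, for small step sizes and sparse Gaussian targets whose blocks have identity conditional covariance. Let $q$ be the block size, and suppose that the gradient flow contracts the $\ell^p$ norm, where $1\le p\le2$. If $1/p+1/q\ge1$, some Markovian coupling contracts at a dimension-independent rate. If $1/p+1/q<1$, we construct targets on which *every* Markovian coupling, started from independent equilibrium draws, keeps the chains apart for a time exponential in the dimension. These targets have condition number at most three, and the sampler has a dimension-independent spectral gap on them. Within this Gaussian class, strong log-concavity therefore guarantees a contractive Markovian coupling exactly when $q\le2$.

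**Keywords:** Markov chain Monte Carlo, Markovian couplings, high-dimensional distributions, lower bounds

## 1 Introduction

A common way to show that a Markov chain Monte Carlo (MCMC) sampler converges is to run two copies of it and correlate their moves so that they approach each other. The coupling is called Markovian if it is built one transition at a time, without looking ahead. Such couplings also serve as algorithms, most prominently in unbiased MCMC [12].

The MALA-within-Gibbs sampler updates one block of variables at a time by the Metropolis-adjusted Langevin algorithm (MALA). Tong, Morzfeld and Marzouk [21] analyzed it through a Markovian coupling. Their rate does not depend on the number of blocks, provided that the target has sparse conditional structure and is *block-wise log-concave*. This assumption replaces each interaction between two blocks by its norm, so it ignores all cancellation. The discussion after their Theorem 3.6 raises the possibility of assuming only log-concavity.

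We show that, for Markovian couplings, the answer depends on the block size $q$. For the Gaussian targets described in Section 2, and for small step sizes, strong log-concavity is enough when $q\le2$. When $q\ge3$, it does not prevent every Markovian coupling from taking exponential time. Section 3 places both facts on a scale of $\ell^p$ conditions that runs from diagonal dominance ($p=1$) to strong log-concavity ($p=2$). The conditions that suffice are exactly those with $1/p+1/q\ge1$.

The lower bound is the main result. Its source is the atom that a rejection leaves in the transition law. Two chains with slightly different rejection probabilities must occasionally be separated by a comparatively large distance, and on an expander graph these separations sustain themselves. Section 4 discusses earlier work, and Section 5 draws consequences for the choice of blocks.

## 2 Notation, assumptions, and background

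### 2.1 Notation

A state is $x=(x_1,\dots,x_m)$, with blocks $x_j\in\mathbb R^q$. Superscripts count sweeps and $|\cdot|$ is the Euclidean norm. For $m$-tuples of scalars or vectors, set
$$
\|u\|_p=\Big(\frac1m\sum_j|u_j|^p\Big)^{1/p},\qquad \langle w,u\rangle=\frac1m\sum_j w_j\cdot u_j .
$$
These norms increase with $p$. The conjugate exponent is $p'$. For a matrix, $\|\cdot\|_p$ is the induced norm on complex vectors, and $\|P_{ij}\|$ is the spectral norm of a block. The Wasserstein distance of order $s$ is $W_s$.

### 2.2 Assumptions

**Assumption 2.1 (Sparse Gaussian target).** The target is $\pi=\mathcal N(0,P^{-1})$. Each diagonal block $P_{jj}$ equals $I_q$, and each block row of $P$ has at most $S$ nonzero blocks.

Any Gaussian can be given identity diagonal blocks by a linear change of variables within each block.

Let $W$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $\|P_{ij}\|$. Under Assumption 2.1, block-wise log-concavity in the sense of [21], with constant $\lambda>0$, amounts to
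$$
\|W\|_2\le1-\lambda. \tag{2.1}
$$
The analysis in [21] also assumes a bounded gradient. No strongly log-concave density on the whole space has one, so we do not impose that assumption.

### 2.3 Background: the sampler and its couplings

Write $g(x)=Px$. One sweep with step size $\tau$ visits $j=1,\dots,m$ in order. At block $j$ it proposes $x_j-\tau g_j+\sqrt{2\tau}\,\xi_j$, where $\xi_j\sim\mathcal N(0,I_q)$ and $g_j$ is evaluated at the current state. The Metropolis–Hastings acceptance probability simplifies to
$$
\alpha_j=\exp\Big(-\frac\tau4\big(|(1-\tau)g_j+\sqrt{2\tau}\,\xi_j|^2-|g_j|^2\big)_+\Big). \tag{2.2}
$$
Let $K$ be the transition kernel of a sweep.

**Definition 2.2.** A *Markovian coupling* is a process $(x^k,z^k)$, adapted to a filtration $(\mathcal F_k)$, such that given $\mathcal F_k$ the law of $x^{k+1}$ is $K(x^k,\cdot)$ and the law of $z^{k+1}$ is $K(z^k,\cdot)$. We write $\Delta^k=x^k-z^k$.

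Such a coupling may use the entire past, may couple all updates of a sweep jointly, and need not be computable.

## 3 Dimension-independent coupling and its limits

All proofs are in the appendix.

### 3.1 Contraction under weaker forms of log-concavity

**Assumption 3.1 ($\ell^p$-log-concavity).** For some $p\in[1,2]$ and $\lambda>0$, we have $\|e^{-tP}\|_p\le e^{-\lambda t}$ for all $t\ge0$.

This holds whenever $\|I-P\|_p\le1-\lambda$. For $p=1$ it follows from block diagonal dominance. For $p=2$ it says $P\succeq\lambda I$. By duality and interpolation, it becomes weaker as $p$ increases.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $0<\delta<1$.*

*(a) Suppose Assumption 3.1 holds with $1/p+1/q\ge1$. There are $s\in[1,p]$ and $\tau_0>0$, depending only on $p,q,S,\lambda,\delta$, such that for each $\tau\le\tau_0$ some Markovian coupling satisfies, from any initial law,*
$$
\big(\mathbb E\|\Delta^k\|_s^s\big)^{1/s}\le\big(1-(1-\delta)\lambda\tau\big)^k\big(\mathbb E\|\Delta^0\|_s^s\big)^{1/s}.
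$$
*If $1/p+1/q>1$, one can take $s=p$.*

*(b) Suppose instead that (2.1) holds. For each $\tau\le\tau_0(q,S,\lambda,\delta)$, some Markovian coupling satisfies*
$$
\sum_j(\mathbb E|\Delta_j^k|)^2\le\big(1-(1-\delta)\lambda\tau\big)^{2k}\sum_j(\mathbb E|\Delta_j^0|)^2. \tag{3.1}
$$

Inequality (3.1) is the conclusion of [21, Theorem 3.6]. Part (b) shows that the failure described next is not caused by unbounded gradients.

### 3.2 An exponential lower bound for all Markovian couplings

The construction uses two known facts about graphs. Write $\Gamma(U)$ for the set of neighbors of a vertex set $U$.

* For each $d\ge3$ there is $s_0\in(0,1)$ such that, for all large even $m$, some $d$-regular bipartite graph on $m$ vertices satisfies
$$
|\Gamma(U)|\ge(d-2)|U|\quad\text{whenever }|U|\le s_0m. \tag{3.2}
$$
A random such graph has this property with probability tending to one [11, Section 4.6]. The statement for subsets of one side implies it for all $U$.
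* The edges of any $d$-regular bipartite graph can be given signs so that the signed adjacency matrix $A$ has $\|A\|_2\le2\sqrt{d-1}$ [16].

Fix such a signed graph. Number its vertices so that one side, $V_1$, precedes the other, $V_2$. Define
$$
P=I-\beta\,A\otimes M,\qquad M=\operatorname{diag}(1/q,2/q,\dots,1),\qquad \beta=\tfrac14d^{-1/p}. \tag{3.3}
$$
Assumption 2.1 holds with $S=d+1$. The sampler itself performs well on this target.

**Proposition 3.3.** *For $1\le p\le2$, the matrix (3.3) has spectrum in $[1/2,3/2]$ and satisfies $\|I-P\|_p\le1/2$. Hence Assumption 3.1 holds with $\lambda=1/2$. For $\tau\le\tau_0(q)$ and all $f\in L^2(\pi)$,*
$$
\operatorname{Var}_\pi(Kf)\le(1+\tau/4)^{-1}\operatorname{Var}_\pi(f).
$$

**Theorem 3.4.** *Let $1<p\le2$ and $1/p+1/q<1$. For every sufficiently large $d$ there are $\tau_0>0$ and $C<\infty$, depending only on $p,q,d$, with the following property. Take the target (3.3), any $\tau\le\tau_0$, and independent $x^0,z^0\sim\pi$. Then every Markovian coupling satisfies, for all $T\ge0$,*
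$$
\mathbb P\Big(\min_{k\le T}\frac1m\sum_{j=1}^m|x_j^k-z_j^k|<\tau^C\Big)\le(T+1)\,\tau^{-C}e^{-\tau^Cm}.
$$

For fixed $\tau$, the chains thus remain a fixed average distance per block apart for $e^{\tau^Cm/2}$ sweeps, with probability tending to one. The time is still $e^{\Omega(\sqrt m)}$ if $\tau$ decreases as fast as $m^{-1/(2C)}$. Taking $k=m$ shows that no Markovian coupling satisfies (3.1). This remains true if the rate is replaced by any dimension-independent rate and a prefactor $e^{o(m)}$ is allowed.

Setting $p=2$ in the two theorems gives the threshold in the title.

**Corollary 3.5.** *Under Assumption 2.1 and for small step sizes, the condition $P\succeq\lambda I$ guarantees a Markovian coupling with a dimension-independent contraction rate, in the sense of Theorem 3.2(a), if and only if $q\le2$.*

The results also identify the critical power of $d$ for the interaction strength. Consider $P=I-\beta A\otimes M$ with $q\ge3$.

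| Property | Holds for $\beta$ up to order |
|---|---|
| Block-wise log-concavity | $d^{-1}$ |
| Contraction of some Markovian coupling, for small $\tau$ | $d^{-1+1/q}$ |
| Strong log-concavity | $d^{-1/2}$ |

By Theorem 3.4, the exponent in the middle row cannot be increased.

The following heuristic explains the exponent. Suppose that the chains differ by about $\varepsilon$ in most blocks, and ignore powers of $\tau$. Their rejection probabilities then differ by about $\varepsilon$. This excess mass sits at a single point for one chain. The other chain must cover it with a bounded density, which takes a ball of radius $\varepsilon^{1/q}$. A fraction $\varepsilon$ of the blocks therefore separate by $\varepsilon^{1/q}$, giving an $\ell^p$ distance of $\varepsilon^{1/p+1/q}$. This is much larger than $\varepsilon$ precisely when $1/p+1/q<1$. The expander then spreads these few differences over most blocks with little loss in $\ell^p$, and the cycle repeats.

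## 4 Discussion of couplings and samplers in high dimensions

The closest work is [21], which gives both chains the same proposal noise and the same acceptance variables. Flock, Liu, Dong and Tong [9] obtain related rates for an imaging posterior under an $\ell^1$ form of block dominance. Eberle [8] proved Wasserstein contraction bounds for Metropolis–Hastings chains by controlling rejection probabilities and their variation. The coupling in Theorem 3.2 transports the entire block transition law, atom included.

Other methods reach ordinary log-concavity. Ascolani, Lavenant and Zanella [2] and Secchi and Zanella [20] treat random-scan Gibbs and Metropolis-within-Gibbs samplers through entropy and spectral estimates. Kwon, Jones and Qin [15] bound the spectral gap of deterministic-scan MALA-within-Gibbs on Gaussians, with polynomial dependence on the number of blocks. Theorem 3.4 shows that Markovian couplings cannot recover even polynomial bounds for this sampler in general.

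Kumar and Ramesh [14] proved that every Markovian coupling of a rapidly mixing chain can be exponentially slow, using the Jerrum–Sinclair chain on matchings. Other limitations of Markovian couplings appear in [7] and, for kinetic Langevin dynamics, in [5]. Bernard, Chanal and Krauth [4] connect the failure of particular coupling schemes to damage spreading. Papp and Sherlock [19] show how much a better coupling can gain for random walk Metropolis. Brown and Jones [6] use the rejection atom to bound the convergence rate of a single chain from below. We know of no earlier lower bound over all Markovian couplings of MALA-within-Gibbs, or of a threshold in the block size.

Two ideas in the proof of Lemma A.2 are borrowed. The counting argument is that of Berinde, Gilbert, Indyk, Karloff and Strauss [3]. Iterating a spreading estimate over scales is in the spirit of Guruswami, Lee and Razborov [10].

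## 5 Practical considerations

Unbiased estimators run two coupled chains until they meet [12]. Papp and Power [18] show that they can be as efficient as ordinary MCMC when the coupling contracts. On the targets of Theorem 3.4, the integrated autocorrelation time of every square-integrable observable is $O(1/\tau)$ sweeps. Yet any Markovian coupling needs exponentially many sweeps to meet, even from independent exact draws.

This adds a consideration to the block-size trade-off in [21]. The target (3.3) is a product of $q$ independent scalar fields, which the sampler links only through its joint accept/reject decisions. If the same target is updated one scalar at a time, Theorem 3.2(a) applies with $q=1$ and $p=2$. Splitting the blocks thus restores dimension-independent contraction.

## 6 Conclusion

For sparse Gaussians with identity diagonal blocks and small step sizes, $\ell^p$-log-concavity guarantees a contractive Markovian coupling of MALA-within-Gibbs exactly when $1/p+1/q\ge1$. Beyond this range, all such couplings can fail for exponentially long on targets where the sampler has a dimension-independent spectral gap. We have not treated large step sizes, couplings that look several sweeps ahead, or non-Gaussian versions of Theorem 3.2.

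## Appendix A Proofs

Section A.1 proves Theorem 3.2 and Proposition 3.3. The proof of Theorem 3.4 has four steps.

1. Section A.2 shows that the flow $e^{-tP}$ spreads vectors, so that $\ell^1$ bounds along the flow give an $\ell^p$ bound.
2. Section A.3 derives evolution equations that hold under every Markovian coupling.
3. Section A.4 shows that chains which stay close in $\ell^p$ must be much closer in $\ell^1$.
4. Section A.5 combines these facts into a barrier for the distance.

The constants $c,C$ may change between occurrences. They never depend on $m$, $\tau$, the time, or the coupling.

### A.1 Coupling one block (proofs of Theorem 3.2 and Proposition 3.3)

Put $\theta=\sqrt{\tau/2}\,g_j$. The updated block equals $x_j-\tau g_j+\sqrt{2\tau}\,\zeta$, where $\zeta=\xi_j$ on acceptance and $\zeta=\theta$ on rejection. Let $\nu_\theta$ be the law of $\zeta$.

**Lemma A.1.** *If $\tau\le1/2$, $1\le s\le2$ and $(q-1)s<q$, then $W_s(\nu_\theta,\nu_{\theta'})\le C\sqrt\tau\,|\theta-\theta'|$, with $C=C(q,s)$.*

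*Proof.* Since $W_s$ increases with $s$, we may assume $s>1$. Put $u=\xi-\theta$ and $\chi(u)=\theta\cdot u+\tau|u|^2/2$. Then (2.2) reads $\alpha=e^{-\tau\chi_+}$. So $\nu_\theta$ has an atom at $\theta$ and, elsewhere, the density
$$
\psi(u)=c_q\exp\big(-|\theta|^2/2-(1-\tau)|u|^2/2-\chi-\tau\chi_+\big),
$$
where $c_q$ is the Gaussian normalizing constant. The atom has mass $r\le C\tau$, because $1-\alpha\le\tau\chi_+$ and $\chi_+e^{-\chi}\le1$. Define $\psi_-\le\psi$ by replacing the term $-\chi$ with $-\chi_+$.

Move $\theta$ to $\theta'$ in unit time at constant velocity $\dot\theta$. At fixed $\xi$,
$$
|\dot\psi|\le\tau|\dot\theta|\,(|u|+|\theta|)\,\mathbf 1_{\chi>0}\,\psi .
$$
For a smooth compactly supported $f$, integration along the segments from $\theta$ to $\theta+u$ shows that the time derivative of $\int f\,d\nu_\theta$ is
$$
\int\big(f(\theta+u)-f(\theta)\big)\dot\psi(u)\,du+r\nabla f(\theta)\cdot\dot\theta
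=\int\nabla f(\theta+u)\cdot J(u)\,du+r\nabla f(\theta)\cdot\dot\theta,
$$
where $J(u)=u\int_1^\infty\dot\psi(tu)\,t^{q-1}dt$. Thus the path solves the continuity equation with velocity $V=J/\psi$ off the atom and $V=\dot\theta$ on it.

For $t\ge1$ we have $\chi(tu)\ge t\chi(u)$. Hence $\chi(tu)>0$ implies $\chi(tu)\ge\chi(u)_+$, and
$$
|\dot\psi(tu)|\le\tau|\dot\theta|\,(t|u|+|\theta|)\,\psi_-(u)\,e^{-(t^2-1)|u|^2/4}.
$$
Integrating in the variable $t|u|$ gives
$$
|J(u)|\le C\tau|\dot\theta|\,(1+|\theta|)(1+|u|)^q\,|u|^{1-q}\,\psi_-(u).
$$
Now $\psi_-\le c_qe^{-|\theta|^2/2-|u|^2/4}$, and $|u|^{(1-q)s}$ is locally integrable. Therefore
$$
\int|V|^s\,d\nu_\theta\le\int|J/\psi_-|^s\,\psi_-\,du+r|\dot\theta|^s\le C\tau|\dot\theta|^s .
$$
The $W_s$ speed of a solution of the continuity equation is at most the $L^s$ norm of its velocity [1, Theorem 8.3.1]. Since $\tau^{1/s}\le\sqrt\tau$, the lemma follows. ∎

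*Proof of Theorem 3.2.* In (a), take $s=p$ if $1/p+1/q>1$. In the case of equality, take $s<p$ so close to $p$ that
$$
\|e^{-tP}\|_s\le e^{-(1-\delta/2)\lambda t}.
$$
This is possible by Riesz–Thorin interpolation with $\|e^{-tP}\|_1\le e^{St}$. For random vectors put $[u]=(\mathbb E\|u\|_s^s)^{1/s}$.

In (b), take $s=1$ and $[u]=(\sum_j(\mathbb E|u_j|)^2)^{1/2}$, so that $[(I-P)u]\le\|W\|_2[u]$.

In both cases $[e^{-\tau P}u]\le e^{-(1-\delta/2)\lambda\tau}[u]$. Positive definiteness gives $\|P_{ij}\|\le1$. So $P$ and its strictly lower block-triangular part $P_<$ have norm at most $S$ with respect to $[\,\cdot\,]$.

At each block, couple the two variables $\zeta$ optimally for $W_s$. The choice can be made measurably [22, Corollary 5.22]. Let $h_j$ be the difference between the two values of $g_j$ when block $j$ is updated. Then
$$
h=P\Delta^k+P_<(\Delta^{k+1}-\Delta^k),\qquad \Delta^{k+1}=\Delta^k-\tau h+e,
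$$
and Lemma A.1, applied conditionally at each block, gives $[e]\le C\tau^{3/2}[h]$.

If $[\Delta^k]$ is finite, so is $[h]$, by induction over the blocks. For small $\tau$ the two identities then yield $[h]\le2S[\Delta^k]$ and
$$
[\Delta^{k+1}-e^{-\tau P}\Delta^k]\le C\tau^{3/2}[\Delta^k].
$$
Both claims follow for small $\tau$. ∎

*Proof of Proposition 3.3.* Interpolation between $\|A\otimes M\|_1\le d$ and $\|A\otimes M\|_2\le2\sqrt d$ gives $\|A\otimes M\|_p\le2d^{1/p}$. This proves the claims about $P$.

By Lemma A.1, MALA for $\mathcal N(0,I_q)$ contracts $W_1$ by the factor $1-\tau+C\tau^{3/2}\le1-\tau/2$. It is reversible, so its $L^2$ norm on mean-zero functions obeys the same bound [17, Proposition 30].

Write $K=K_1K_2$, where $K_i$ updates $V_i$. Let $E_i$ be conditional expectation given the other side. Conditionally on that side, $K_i$ is a tensor product of translated copies of the kernel above. Hence, in $L^2(\pi)$,
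$$
\|f\|^2-\|K_if\|^2\ge\tfrac\tau2\|f-E_if\|^2 .
$$
The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation [13, Chapter 10]. For the two sides this is $\|I-P\|_2\le1/2$. So every mean-zero $h$ satisfies
$$
\|h-E_1h\|^2+\|h-E_2h\|^2\ge\tfrac12\|h\|^2 .
$$
Take $f$ with mean zero and $h=K_2f$. Since $\|h-E_2h\|\le\|f-E_2f\|$, we obtain $\|f\|^2-\|Kf\|^2\ge\frac\tau4\|h\|^2\ge\frac\tau4\|Kf\|^2$. ∎

### A.2 Spreading by the linear flow

From here on, $P$ is given by (3.3), $p$ and $q$ are as in Theorem 3.4, and $c,C$ may depend on $p,q,d$. It is essential that $\kappa$ and $\Lambda$ below do not depend on $d$.

**Lemma A.2.** *There are an integer $\kappa$ and a number $\Lambda>1$, depending only on $q$, such that for all integers $n\ge C$ and all $u\in(\mathbb R^q)^m$,*
$$
\|u\|_p\le C\Lambda^n\max_{t=0,1,\dots,\kappa n}\|e^{-tP}u\|_1+C\max_{|U|\le d^{-n}m}\|u\mathbf 1_U\|_p .
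$$

*Proof.* Put $B=d^{-1/p}A$, so that $\|B\|_p\le2$. The matrix $P$ acts separately on the $q$ coordinates, as $P_l=I-\frac l{4q}B$ on coordinate $l$. It therefore suffices to treat $u\in\mathbb R^m$ and one $P_l$.

**First step: one scale.** Order the vertices by decreasing $|u_i|$, and let $U_t$ consist of the first $t$. Write $\Sigma_k(v)$ for the sum of the $k$ largest absolute entries of $v$. We claim that
$$
d\,\Sigma_k(u)\le\Sigma_{dk}(Au)+4\Sigma_{d^2k}(u)\qquad\text{if }d^2k\le s_0m. \tag{A.1}
$$
Consider the adjacent pairs $(i,j)$ with $j\in\Gamma(U_k)$. There are at most $d^2k$ of them. Call a pair *leading* if $i$ is the first neighbor of $j$ in our order, and *extra* otherwise.

For $t\le d^2k$, (3.2) shows that at most $dt-|\Gamma(U_t)|\le2t$ extra pairs have $i\in U_t$. Summation by parts gives
$$
Z:=\sum_{\text{extra}}|u_i|\le2\Sigma_{d^2k}(u).
$$
The leading pairs have total weight at least $d\,\Sigma_k(u)-Z$. So $\sum_{j\in\Gamma(U_k)}|(Au)_j|\ge d\,\Sigma_k(u)-2Z$, which proves (A.1).

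**Second step: all scales.** Put $F_k(u)=(m/k)^{1/p'}\Sigma_k(u)/m$. Since $p'\ge2$, (A.1) gives
$$
F_k(u)\le F_{dk}(Bu)+4F_{d^2k}(u).
$$
If instead $d^2k>s_0m$, then $F_k(u)\le C\|u\|_1$. Starting from $k>d^{-n}m$, this second case is reached within $n$ iterations. Hence
$$
F_k(u)\le C5^n\max_{0\le i\le n}\|B^iu\|_1 .
$$
The $k$th largest absolute entry of $u$ is at most $(m/k)^{1/p}F_k(u)$. Also $\sum_{d^{-n}m<k\le m}1/k\le1+n\log d$. Therefore
$$
\|u\|_p\le C6^n\max_{0\le i\le n}\|B^iu\|_1+\max_{|U|\le d^{-n}m}\|u\mathbf 1_U\|_p . \tag{A.2}
$$

**Third step: from powers to the flow.** Let $X=e^{I-P_l}-I$. Then $\|X\|_p\le e^{1/2}-1<2/3$ and $B=(4q/l)\log(I+X)$. By Cauchy's estimate on the circle of radius $3/4$, the coefficient of $X^k$ in $B^i$ has modulus at most $(6q)^i(4/3)^k$.

Put $Y=\max_{t=0,\dots,\kappa n}\|e^{-tP_l}u\|_1$. For $k\le\kappa n$, the binomial formula gives $\|X^ku\|_1\le4^kY$. For larger $k$, use $\|X^ku\|_1\le(2/3)^k\|u\|_p$. Thus, for $i\le n$,
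$$
\|B^iu\|_1\le C(6q)^n\big(6^{\kappa n}Y+(8/9)^{\kappa n}\|u\|_p\big).
$$
Choose $\kappa$ with $36q(8/9)^\kappa\le1/2$, set $\Lambda=36q\cdot6^\kappa$, and substitute into (A.2). For large $n$, the term $C2^{-n}\|u\|_p$ is absorbed by the left side. ∎

### A.3 One sweep under an arbitrary coupling

Define
$$
\sigma=\Big(\frac1p+\frac1q\Big)^{-1}>1,\qquad b=\frac{2+\sigma/2}{\sigma-1},\qquad a=\tau^b,\qquad \eta=\tau^3a,\qquad L=\log\frac1\tau .
$$
The level $a$ will be the barrier for $a_k:=\|\Delta^k\|_p$. It is chosen so that
$$
(a/\sqrt\tau)^\sigma=\tau^2a. \tag{A.3}
$$
We take $\tau$ small in terms of $p,q,d$, and write $X\lesssim Y$ for $X\le CL^CY$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\tau^{-C}e^{-\tau^Cm}$. This property is preserved when $\tau^{-C}$ such statements are combined.

A *local family* $f=(f_j)_{j\le m}$ consists of polynomials with bounded degrees and coefficients, where $f_j$ involves only blocks at bounded graph distance from $j$. Local families are closed under sums, under index-wise products, and under the Langevin generator
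$$
\mathcal Lf_j=\operatorname{tr}\nabla^2f_j-g\cdot\nabla f_j .
$$
Let $r_j(x)$ be the probability that block $j$ is rejected in a sweep started at $x$.

Because $V_1$ is updated before $V_2$, information travels at most two edges per sweep. We use only finitely many local families. So we can fix $R$ such that all the functions $f_j$, $\mathcal Lf_j$, $Kf_j$ and $r_j$ that occur depend only on blocks within distance $R$ of $j$. Let $\Omega_j$ be the convex set of states in which all those blocks have norm at most $L$.

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that, almost everywhere on $\Omega_j$,*
$$
|\nabla(Kf_j-f_j-\tau\mathcal Lf_j)|\lesssim\tau^{3/2},\qquad r_j\lesssim\tau^{3/2},\qquad
\Big|\nabla\Big(\frac{r_j^2}{c_0^2\tau^3}-|g_j|^2\Big)\Big|\lesssim\tau^{1/2}.
$$
*The functions involved are locally Lipschitz.*

*Proof.* Only boundedly many updates matter. Let $\xi$ collect their proposal noises, and fix a pattern of acceptances and rejections among them. For this pattern, all intermediate states are linear in $(x,\xi)$. By (2.2), $\alpha_i=e^{-(Y_i)_+}$ with
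$$
Y_i=2^{-1/2}\tau^{3/2}\big(g_i(x)\cdot\xi_i+\sqrt\tau\,Q_i(x,\xi)\big),
$$
where $Q_i$ is a quadratic polynomial with bounded coefficients. Given $\xi$, the probability of the pattern is a product of factors $\alpha_i$ and $1-\alpha_i$. These are locally Lipschitz, and both $1-\alpha_i$ and its $x$-gradient are bounded by $C\tau^{3/2}(L+|\xi|)^2$.

Sum over patterns. Up to a function with gradient $\lesssim\tau^{3/2}$, we get $Kf_j(x)=\mathbb Ef_j(X)$, where $X$ is the outcome when all proposals are accepted. Here $X_i$ equals $x_i-\tau g_i(x)+\sqrt{2\tau}\,\xi_i$ plus $\tau^{3/2}$ times a linear function with bounded coefficients. Expanding the polynomial $f_j(X)$ in powers of $\sqrt\tau$ proves the first bound.

For $r_j$, patterns with two or more rejections contribute $\lesssim\tau^3$ to both value and gradient. To the same accuracy, the pattern in which only $j$ is rejected contributes $\mathbb E(Y_j)_+$. Define $c_0$ by $2^{-1/2}\mathbb E(g\cdot\xi_j)_+=c_0|g|$, and put $\tilde r=r_j/(c_0\tau^{3/2})$. Then
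$$
\big|\tilde r-|g_j|\big|\lesssim\sqrt\tau,
$$
which gives the second bound.

The gradient of $\mathbb E(Y_j)_+$ is $\mathbb E[\mathbf 1_{Y_j>0}\nabla Y_j]$. The indicator differs from $\mathbf 1_{g_j\cdot\xi_j>0}$ only if $|g_j\cdot\xi_j|\le\sqrt\tau|Q_j|$. On $\{|\xi|\le L\}$ this event has probability $\lesssim\min(1,\sqrt\tau/|g_j|)$. The contribution of $\{|\xi|>L\}$ is smaller than any power of $\tau$. Since $|g_j|\lesssim1$, we obtain
$$
\big|\nabla\tilde r-\nabla|g_j|\big|\lesssim\min(1,\sqrt\tau/|g_j|).
$$
The last two displays give $\big|\tilde r\nabla\tilde r-|g_j|\nabla|g_j|\big|\lesssim\sqrt\tau$, which is the third bound. ∎

We need two concentration estimates. Each concerns a single chain, so neither depends on the coupling.

First, $x^k\sim\pi$ for every $k$, and $P^{-1}\preceq2I$. The function $\|((|x_j|-L/2)_+)_j\|_2$ is $m^{-1/2}$-Lipschitz and has mean at most $Ce^{-cL^2}$. By Gaussian concentration, w.o.p.
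$$
\big\|(x_j^k\mathbf 1_{|x_j^k|>L})_j\big\|_2\le\eta^2,\quad\text{and likewise for }z^k. \tag{A.4}
$$
Call $j$ *good* at time $k$ if $x^k,z^k\in\Omega_j$. Under (A.4), all but a fraction $C\eta^4$ of the indices are good.

Second, let $\phi_j$ be functions of the blocks within distance $R$ of $j$, with $|\phi_j|\le1/\tau$, and let $\|w\|_2\le1$. Both $\phi$ and $w$ may depend on $\mathcal F_k$. Then w.o.p.
$$
|\langle w,\phi(x^{k+1})-K\phi(x^k)\rangle|\le\eta,\quad\text{and likewise for }z. \tag{A.5}
$$
To see this, generate $K(x^k,\cdot)$ from independent pairs of proposal and acceptance variables. Each pair affects boundedly many $\phi_j$, and each $\phi_j$ depends on boundedly many pairs. The squared bounded differences sum to at most $C/(\tau^2m)$. McDiarmid's inequality bounds the failure probability by $2e^{-c\tau^2\eta^2m}$.

For a local family, let $\hat f_j$ be $f_j$ clipped to $[-1/\tau,1/\tau]$, and put $D_kf=\hat f(x^k)-\hat f(z^k)$. Clipping has no effect at good indices. So (A.4) implies
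$$
\|D_kf\|_1\lesssim a_k+\eta,\qquad \|D_k(f\tilde f)\|_1\lesssim\|D_kf\|_1+\|D_k\tilde f\|_1+\eta . \tag{A.6}
$$
The second bound also holds with $f\tilde f$ replaced by a linear combination with bounded coefficients.

**Lemma A.4.** *Let $w$ be $\mathcal F_k$-measurable with $\|w\|_{p'}\le1$. For a local family $f$, w.o.p.*
$$
|\langle w,D_{k+1}f-D_kf-\tau D_k\mathcal Lf\rangle|\lesssim\tau^{3/2}a_k+\eta. \tag{A.7}
$$
*For vector-valued $w$, and for either $u^k=\Delta^k$ or $u^k=P\Delta^k$, w.o.p.*
$$
|\langle w,u^{k+1}-(I-\tau P)u^k\rangle|\lesssim\tau^{3/2}a_k+\eta. \tag{A.8}
$$

*Proof.* Since $p'\ge2$, we have $\|w\|_2\le1$. By (A.5), we may replace $D_{k+1}f$ by $K\hat f(x^k)-K\hat f(z^k)$. By Cauchy–Schwarz, the indices that are not good contribute at most $C\eta^2/\tau\le\eta$.

After a sweep from $\Omega_j$, each fixed moment of $f_j$ is $\lesssim1$. So $|K\hat f_j-Kf_j|\lesssim\eta$ on $\Omega_j$. By Lemma A.3, the entry at a good index $j$ is therefore $\lesssim\eta+\tau^{3/2}\sum_i|\Delta_i^k|$, where $i$ ranges over vertices within distance $R$ of $j$. Hölder's inequality gives (A.7).

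For (A.8), apply (A.7) to the coordinates of $x$ or of $g$, using $\mathcal Lx=-Px$ and $\mathcal Lg=-Pg$. By (A.4), clipping changes a linear family by at most $C\eta^2$ in $\|\cdot\|_2$. ∎

### A.4 The cost of unequal rejection probabilities

**Lemma A.5.** *W.o.p., $\ \|r(x^k)-r(z^k)\|_1\le C\eta+C(a_{k+1}/\sqrt\tau)^\sigma$.*

*Proof.* Condition on $\mathcal F_k$ and call the left side $\varepsilon$. After exchanging the chains if necessary, there is an index set $U$ with
$$
\frac1m\sum_{j\in U}\big(r_j(x^k)-r_j(z^k)\big)\ge\varepsilon/2 .
$$
Let $\varrho=c\sqrt\tau\,\varepsilon^{1/q}$, with $c$ so small that a Gaussian of covariance $2\tau I_q$ gives mass at most $\varepsilon/4$ to any ball of radius $\varrho$. An updated block is either rejected or equal to its proposal. So, conditionally on $\mathcal F_k$,
$$
\mathbb P(x_j^{k+1}=x_j^k)=r_j(x^k),\qquad \mathbb P(|z_j^{k+1}-x_j^k|\le\varrho)\le r_j(z^k)+\varepsilon/4 .
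$$
Apply (A.5) to the indicators of these two events, with $w=\mathbf 1_U$. W.o.p. the first event occurs without the second for at least $(\varepsilon/4-2\eta)m$ indices. At each of them $|\Delta_j^{k+1}|>\varrho$.

If $\varepsilon>16\eta$, it follows that $a_{k+1}\ge\varrho(\varepsilon/8)^{1/p}\ge c\sqrt\tau\,\varepsilon^{1/\sigma}$. ∎

Matching the rejection probabilities imposes only one condition on the $q$ coordinates of a block. The next lemma shows that matching them over a period of time constrains every coordinate. This is where the distinct entries of $M$ are used. Put $\gamma=2^{-q-1}/p'$.

**Lemma A.6.** *W.o.p., if $a_i\le a$ for all $k\le i\le k+\lceil q/\tau\rceil$, then $\|P\Delta^k\|_1\lesssim\tau^\gamma a$.*

*Proof.* Say that a local family $f$ is *$\mu$-matched* on a time interval if $\|D_if\|_1\lesssim\tau^\mu a$ throughout the interval. We only use $0<\mu\le1/2$. By (A.6), this property is preserved by products and linear combinations.

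**First step: $|g|^2$ is matched.** Lemma A.5 and (A.3) give $\|r(x^i)-r(z^i)\|_1\le C\tau^2a$ for $k\le i<k+\lceil q/\tau\rceil$. On this interval, Lemma A.3 yields
$$
\|D_i|g|^2\|_1\lesssim\tau^{-3/2}\|r(x^i)-r(z^i)\|_1+\tau^{1/2}a+\eta\lesssim\tau^{1/2}a .
$$
So the family $(|g_j|^2)_j$ is $\frac12$-matched there.

**Second step: applying the generator.** Suppose that $f$ is $\mu$-matched on a subinterval $[k,k']$. We claim that $\mathcal Lf$ is $\mu/2$-matched on $[k,k'-1/\tau]$.

Fix $i$ in the latter interval. Put $w=\operatorname{sign}(D_i\mathcal Lf)$, $H=\lceil\tau^{\mu/2-1}\rceil\le1/\tau$ and $h=H\tau$. By (A.6), and by (A.7) for $\mathcal Lf$, the quantity $\langle w,D_t\mathcal Lf\rangle$ changes by $\lesssim\tau a$ per sweep for $i\le t<i+H$. It equals $\|D_i\mathcal Lf\|_1$ at $t=i$. Summing (A.7) for $f$ over these $H$ sweeps gives
$$
h\|D_i\mathcal Lf\|_1\lesssim\|D_{i+H}f\|_1+\|D_if\|_1+h^2a+h\tau^{1/2}a .
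$$
Division by $h$ proves the claim.

**Third step: separating the coordinates.** For fixed $j$, the gradients of the coordinates $g_{j1},\dots,g_{jq}$ are orthogonal. Their squared lengths
$$
c_l=1+d\beta^2(l/q)^2
$$
are distinct and do not depend on $j$. Put $G_j^{(t)}=\sum_lc_l^{\,t}g_{jl}^2$, so that $G^{(0)}=|g|^2$. Then
$$
8G^{(t+1)}=2\nabla G^{(0)}\cdot\nabla G^{(t)}
=\mathcal L(G^{(0)}G^{(t)})-G^{(0)}\mathcal LG^{(t)}-G^{(t)}\mathcal LG^{(0)}.
$$
After $q-1$ rounds of the second step, $G^{(0)},\dots,G^{(q-1)}$ are all $\mu$-matched at time $k$, with $\mu=2^{-q}$. Inverting a Vandermonde matrix gives
$$
\|D_k(g_{\cdot l}^2)\|_1\lesssim\tau^\mu a,\qquad l=1,\dots,q. \tag{A.9}
$$

**Fourth step: removing the squares.** Fix $l$, and put $u_j=g_{jl}(x^k)-g_{jl}(z^k)$ and $y=\tau^{\mu/2}$. Note that $\|u\|_p\le2a$. By (A.9), the good indices with $|g_{jl}(x^k)+g_{jl}(z^k)|\ge y$ contribute $\lesssim ya$ to $\|u\|_1$.

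Every other index is not good, or has $|u_j|\ge y$, or has $|g_{jl}(z^k)|\le y$. The first two classes have densities at most $C\eta^4$ and $2a/y$, both of which are at most $Cy$.

The density of the third class is at most $m^{-1}\sum_j(2-|g_{jl}(z^k)|/y)_+$. Each $g_{jl}$ is standard normal under $\pi$, so this function has mean at most $2y$. Its Lipschitz constant is at most $C/(y\sqrt m)$, so it is at most $3y$ w.o.p.

By Hölder's inequality, the three classes together contribute at most $Cy^{1/p'}a=C\tau^\gamma a$. The whole argument uses at most $\tau^{-C}$ concentration events. ∎

### A.5 The barrier (proof of Theorem 3.4)

The numbers $b,\gamma,\kappa,\Lambda$ depend only on $p$ and $q$. Fix any $d\ge3$ with
$$
\log d\ge(2b+2)\max\{2\gamma^{-1}\log\Lambda,\ 6\kappa\}.
$$
Put $n=\lceil(2b+2)L/\log d\rceil$ and $N=\lceil(\kappa n+q+1)/\tau\rceil$. For small $\tau$, Lemma A.2 applies with this $n$, and
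$$
d^{-n/p}\le\tau a,\qquad \Lambda^n\le C\tau^{-\gamma/2},\qquad (1-2\tau)^{N+1}\ge e^{-3(\kappa n+q+2)}\ge\tau. \tag{A.10}
$$
We show that, for each $k$, the following two statements hold w.o.p.

**(i) If $a_k\ge\tau a$, then $a_{k+1}\ge(1-2\tau)a_k$.**

Choose $w$ with $\|w\|_{p'}=1$ and $\langle w,\Delta^k\rangle=a_k$. Apply (A.8), using $\|P\|_p\le3/2$ and $\eta\le\tau^2a_k$.

**(ii) If $a_i\le a$ for all $k\le i\le k+N$, then $a_k<a/2$.**

Put $u^i=P\Delta^i$. For an integer $0\le t\le\kappa n$, let $H=\lfloor t/\tau\rfloor$. Choose an $\mathcal F_k$-measurable $w$ with $|w_j|\le1$ and
$$
\langle w,(I-\tau P)^Hu^k\rangle=\|(I-\tau P)^Hu^k\|_1 .
$$
The symmetric matrix $I-\tau P$ is a contraction on $\ell^p$ and on $\ell^{p'}$. We may therefore apply (A.8) at each time $i\in[k,k+H)$ with the weight $(I-\tau P)^{k+H-1-i}w$. The sum telescopes. Together with Lemma A.6 at time $k+H$, it gives
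$$
\|(I-\tau P)^Hu^k\|_1\lesssim\|u^{k+H}\|_1+H\tau^{3/2}a\lesssim\tau^\gamma a .
$$
Since $\|(I-\tau P)^H-e^{-tP}\|_p\le C(t+1)\tau$, we also have $\|e^{-tP}u^k\|_1\lesssim\tau^\gamma a$.

By (A.4), $u^k$ is the sum of a vector with entries at most $CL$ and a vector of $\|\cdot\|_2$-norm at most $C\eta^2$. So (A.10) gives $\|u^k\mathbf 1_U\|_p\lesssim\tau a$ whenever $|U|\le d^{-n}m$. Now $\|P^{-1}\|_p\le2$, and Lemma A.2 yields
$$
a_k\le2\|u^k\|_p\lesssim\Lambda^n\tau^\gamma a+\tau a\lesssim\tau^{\gamma/2}a .
$$
This proves (ii) for small $\tau$.

**Conclusion of the proof.** Since $\Delta^0\sim\mathcal N(0,2P^{-1})$, Gaussian concentration gives $a_0\ge\|\Delta^0\|_1\ge1/2>a$ w.o.p. Assume this, and assume (i), (ii) and (A.4) at all times up to $T+N+1$. These assumptions fail with probability at most $(T+1)\tau^{-C}e^{-\tau^Cm}$.

Suppose that $a_k>a$ for some $k\le T$. By (i) and (A.10), we have $a_{k+1}\ge a/2$, and $a_i\ge\tau a$ for all $k\le i\le k+N+1$. By (ii) at time $k+1$, some $i\in[k+1,k+N+1]$ again has $a_i>a$. Induction from $k=0$ shows that $a_k\ge\tau a$ for all $k\le T$.

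It remains to pass from $\ell^p$ to $\ell^1$. By (A.4), $\Delta^k=v+v'$ with $|v_j|\le2L$ and $\|v'\|_2\le2\eta^2$. Hence
$$
(\tau a/2)^2\le\|v\|_p^2\le\|v\|_2^2\le2L\|v\|_1 .
$$
For small $\tau$ and all $k\le T$, we conclude that
$$
\|\Delta^k\|_1\ge\frac{\tau^2a^2}{8L}-2\eta^2\ge\tau^{2b+3}.
$$
Enlarging $C$ so that $C\ge2b+3$ completes the proof. ∎
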